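# A Sharp Threshold for Periodogram Peak Extraction with Many Frequencies under Random Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when PPE-SPC, the multi-frequency phase synchronization algorithm of Gao and Zhao, succeeds under random corruption on the complete graph. Let each measurement be clean with probability $\lambda/\sqrt n$, with $\lambda$ bounded, and let the number $K$ of frequencies lie between $n^{1+\epsilon}$ and a fixed power of $n$. The algorithm then has a sharp threshold at
$$\lambda=1-(1+o(1))\,(4n)^{-1/4}.$$
Above it, every phase is recovered with error $O(1/K)$. Below it, the output is asymptotically uncorrelated with the truth. In this regime, recovery below the spectral threshold $\lambda=1$ is therefore real, but confined to a slowly shrinking window. The cause is an *echo*: each periodogram has a second peak, of height $2/\sqrt n$, at the raw measurement. With independent channels of the same marginal law, $n^{2+\epsilon}$ frequencies suffice for every fixed $\lambda\in(0,1)$.

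## 1. Introduction

*Phase synchronization* asks for a vector $z=(e^{\iota\theta_1},\dots,e^{\iota\theta_n})^\top$, up to a global phase, given noisy measurements of the offsets $\theta_i-\theta_j$. In the *random corruption model* (Singer, 2011), the data form a Hermitian matrix with independent entries above the diagonal,
$$H_{ij}=\begin{cases}z_i\bar z_j&\text{with probability }r=\lambda/\sqrt n,\\ \text{uniform on }\mathrm U(1)&\text{with probability }1-r.\end{cases}\tag{1}$$
For fixed $\lambda$, the leading eigenvector of $H$ has nonvanishing correlation with $z$ exactly when $\lambda>1$.

Gao & Zhao (2019) form the entrywise powers $H^{(k)}=(H_{ij}^k)$ for $k\le K$, and combine their leading eigenvectors by locating the peak of one periodogram for each pair $(i,j)$. Their guarantee for this algorithm, PPE-SPC, needs $\lambda\gtrsim\sqrt{\log n}$. In their experiments, however, it recovers $z$ well below $\lambda=1$, although every channel is a function of the same data.

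In this paper, we ask what these periodograms look like when many channels are used, and how far below $\lambda=1$ their peaks can be trusted. For bounded $\lambda$ and $n^{1+\epsilon}\le K\le n^{O(1)}$, we show that every periodogram is uniformly close to a sum of two Dirichlet kernels (Theorem 4). One is centered at the true offset and the other at the measurement $\arg H_{ij}$. Their heights cross at $1-\lambda\sim(4n)^{-1/4}$, where the correlation of the output with $z$ jumps from $o(1)$ to $1-O(K^{-2})$ (Theorem 5). This point lies far outside the critical window $|1-\lambda|\asymp n^{-1/3}$ of a single channel.

**Motivation.** Let $u^{(k)}$ be the unit leading eigenvector of $H^{(k)}$, and put $W^{(k)}=n\,u^{(k)}u^{(k)*}$. Then
$$\frac1{n^2}\sum_{i,j}W^{(k)}_{ij}\,\bar z_i^kz_j^k=\mathrm{Corr}(u^{(k)},z^k)^2,\qquad \frac1{n^2}\sum_{i,j}W^{(k)}_{ij}\,\overline{H^{(k)}_{ij}}=\frac{\lambda_{\max}(H^{(k)})}{n}.$$
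Below the spectral threshold, the first quantity has mean about $1/(n(1-\lambda)^2)$, and the second is about $2/\sqrt n$. An eigenvector thus retains a trace of the signal and a trace of the noise. Since $H_{ij}^k$ is a pure harmonic in $k$, both traces add up coherently over the channels, and equating them suggests the threshold. The work is to show that every pair behaves like this average and that no other peak competes, although the channels are dependent and their leading eigenvalues are not separated from the bulk.

**Notations.** We write $\mathrm{Corr}(x,y)=|x^*y|/(\|x\|\|y\|)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Angles are compared modulo $2\pi$. The standard basis vectors are $e_a$, and $e=n^{-1/2}(1,\dots,1)^\top$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>n^\epsilon Y)\le n^{-D}$ for all fixed $\epsilon,D>0$ and large $n$, uniformly in all indices.

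## 2. Related Work

**Phase synchronization.** The threshold $\lambda=1$ was derived by Singer (2011); see Romanov & Gavish (2020) for compact groups. In model (1), clean triangles can be recognized by their consistency, an idea developed by Lerman & Shi (2022). Our negative result concerns PPE-SPC and is not a claim of computational hardness.

**Multiple frequency channels.** Perry et al. (2018) studied message passing with independent Gaussian channels. For that model, Kireeva et al. (2024) and Li (2026) proved low-degree lower bounds below the spectral threshold. Kireeva et al. cite the experiments of Gao and Zhao as evidence that a diverging number of frequencies may lower the threshold.

The closest work on model (1) is by Chen & Kunisky (2025). For fixed $\lambda>1$ and fixed $K$, they show that the leading eigenvectors behave entrywise as if the channels were independent, and they compute error rates of multi-frequency spectral methods. We treat critical and subcritical $\lambda$ with growing $K$. There, dependent and independent channels can lead to opposite outcomes (Proposition 7).

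**Random matrices.** We use the isotropic local law (Knowles & Yin, 2013; Bloemendal et al., 2014) and an eigenvector theorem of Bourgade & Yau (2017). Bloemendal et al. (2016) found the bias of eigenvectors toward a subcritical spike in covariance models. Lemma 2 is an analogue of their result, and our delocalization proof follows their method. Level repulsion for Wigner matrices appears in Erdős et al. (2010) and Benigni & Lopatto (2022), among others; we prove the version we need directly. Step 1 of Appendix A.5 is related to the noise stability of leading eigenvectors (Bordenave et al., 2020). The Fourier treatment of dilated sums in Lemma 3 is classical (Kac, 1946).

## 3. Algorithm

Define the complex periodogram and the normalized one-sided Dirichlet kernel by
$$S_{ij}(\phi)=\frac1K\sum_{k=1}^KW^{(k)}_{ij}e^{-\iota k\phi},\qquad D_K(x)=\frac1K\sum_{k=1}^Ke^{\iota kx}.$$
We analyze Algorithm 1 of Gao & Zhao (2019), with $K=k_{\max}$.

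**Step 1.** Compute $W^{(k)}$ for $k=1,\dots,K$.

**Step 2.** For $i<j$, let $\hat\theta_{ij}$ be any maximizer of $|\mathrm{Re}\,S_{ij}|$.

**Step 3.** Form the Hermitian matrix $\widehat H$ with $\widehat H_{ij}=e^{\iota\hat\theta_{ij}}$ and unit diagonal. Compute its leading eigenvector $\hat u$, and output $\hat x=(\hat u_i/|\hat u_i|)_i$.

## 4. Analysis

**Assumption 1.** All pairs are observed, $H$ follows (1), and $H^{(k)}$ is its $k$th entrywise power. The parameters may depend on $n$, subject to $0\le\lambda\le\Lambda$ and $K\le n^\Lambda$ for a constant $\Lambda$.

All proofs for this section are in Appendix A. The peaks we seek can be as low as $n^{-1/2}$, so we can afford to discard only a fraction $o(n^{-1/2})$ of the channels. The first lemma shows that channels with an unstable leading eigenvector are this rare.

**Lemma 1.** *Under Assumption 1, the gap $g$ between the two largest eigenvalues of $H/\sqrt n$ satisfies $\mathbb P(g\le\eta)\prec n^{4/3}\eta^2$, uniformly in $\eta\ge1/n$.*

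The second lemma evaluates the height of the true peak. Put
$$\mu=\mathbb E\,\mathrm{Corr}(u^{(1)},z)^2,\qquad q=\begin{cases}n^{-1}(1-\lambda+n^{-1/3})^{-2},&\lambda\le1,\\ \lambda-1+n^{-1/3},&\lambda\ge1.\end{cases}$$

**Lemma 2.** *Under Assumption 1, $q\prec\mu\prec q$. If $1-\lambda\ge n^{-0.3}$, then*
$$\mu=\frac{1+o(1)}{n(1-\lambda)^2}.$$

The third lemma takes the place of independence between channels. Its bound involves the derivatives of $f_k$ before dilation, so no factor of $k$ is lost.

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_d$ be independent angles, each equal to $0$ with probability $r\le1/2$ and uniform otherwise. Let $f_1,\dots,f_K$ be Lipschitz functions on the $d$-torus. Suppose $p\ge2$ and $\|\mathbf 1_{\{\varphi_a\ne0\}}\partial_af_k(\varphi)\|_{L^p}\le L$ for all $a,k$. Then $f=K^{-1}\sum_kf_k(k\varphi)$ satisfies*
$$\|f-\mathbb Ef\|_{L^p}\le C_pL\left(d^{1/p}+\sqrt{d/K}+\sqrt{dr}\right).$$

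We combine these lemmas with an expansion of $W^{(k)}_{ij}$ in rows $i$ and $j$ of the data.

**Theorem 4 (two peaks).** *Under Assumption 1, let $K\ge\sqrt n$ and fix $\epsilon>0$. With probability $1-O(n^{-1/25})$, for all $i\ne j$ and all $\phi$,*
$$\left|S_{ij}(\phi)-\mu D_K(\theta_i-\theta_j-\phi)-\frac2{\sqrt n}D_K(\arg H_{ij}-\phi)\right|\le n^\epsilon\left(\frac{\mu+n^{-1/2}}{n^{1/24}}+\frac1{\sqrt K}\right).$$

The term $K^{-1/2}$ is unavoidable when $\mu\to0$. By Parseval's identity, the mean of $|S_{ij}(\phi)|^2$ over pairs and angles is $(1+o(1))/K$, and the two kernels account for only $o(1/K)$.

The height of the echo does not depend on $K$. Once $K\ge n^{1+\epsilon}$, further channels sharpen both peaks, and Step 2 selects the taller one.

**Theorem 5 (sharp threshold).** *Under Assumption 1, fix $\epsilon\in(0,1)$ and let $K\ge n^{1+\epsilon}$. There is a constant $C=C(\epsilon)$ such that the following hold.*

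*(a) If $\lambda\ge1-(1-\epsilon)(4n)^{-1/4}$, then with probability tending to one,*
$$\max_{i<j}|\hat\theta_{ij}-(\theta_i-\theta_j)|\le\frac CK,\qquad\min_{|\omega|=1}\|\hat x-\omega z\|_\infty\le\frac CK.$$
*In particular, $\mathrm{Corr}(\hat x,z)\ge1-C^2/K^2$.*

*(b) If $\lambda\le1-(1+\epsilon)(4n)^{-1/4}$, then with probability tending to one,*
$$\max_{i<j}|\hat\theta_{ij}-\arg H_{ij}|\le\frac CK.$$
*Moreover, $\mathrm{Corr}(\hat x,z)\to0$ in probability.*

In case (b), Steps 1 and 2 return the input with all of its corruptions.

The expression $1-(4n)^{-1/4}$ is about $0.78$ for $n=100$ and $0.85$ for $n=500$, the sizes tested by Gao and Zhao. A window that vanishes in the limit is thus wide at those sizes. Our result is asymptotic, and we make no claim about its numerical accuracy there.

## 5. Extension to Echo-Free Periodograms

Removing the echo lowers the threshold. One way is to subtract it, which widens the window by a power of $n$.

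**Corollary 6.** *Under Assumption 1, replace $W^{(k)}$ by $W^{(k)}-2n^{-1/2}H^{(k)}$ in Step 2. If $\lambda\ge1-n^{-0.23}$ and $K\ge n^{1.1}$, the conclusion of Theorem 5(a) holds.*

*Proof.* The substitution cancels the second kernel in Theorem 4. By Lemma 2, $n^{-0.54}\prec\mu$, so the error in Theorem 4 is $o(\mu)$ for small $\epsilon$. The first two paragraphs of Appendix A.6 now apply with a single peak. ∎

Another way is to draw fresh noise in each channel.

**Proposition 7.** *Let $H^{(1)},\dots,H^{(K)}$ be independent, with the marginal laws they have under Assumption 1. For fixed $\lambda\in(0,1)$ and $\epsilon>0$, and $n^{2+\epsilon}\le K\le n^\Lambda$, the conclusion of Theorem 5(a) holds.*

*Proof.* Take $z=(1,\dots,1)^\top$. The entries of $W^{(k)}$ have expected sum $n^2\mu$, and its trace is $n$. By exchangeability and Lemma 2, for $i\ne j$,
$$\mathbb EW_{ij}^{(k)}=\frac{n\mu-1}{n-1}=\frac{(1-\lambda)^{-2}-1+o(1)}n.$$
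Also $W^{(k)}_{ij}\prec1$ by Lemma 8(b) below. Rosenthal's inequality and a net in $\phi$ give $S_{ij}(\phi)=\mathbb EW_{12}^{(1)}\,D_K(-\phi)+O_\prec(K^{-1/2})$. The error is $o(1/n)$, and we conclude as in Corollary 6. ∎

The guarantee of Gao and Zhao uses only the marginal laws of the channels. Theorem 5(b) and Proposition 7 show that, for fixed $\lambda\in(0,1)$, these laws do not determine whether the algorithm succeeds.

## 6. Conclusion

Under random corruption, with $n^{1+\epsilon}\le K\le n^{O(1)}$, PPE-SPC chooses between the signal and an echo of its input. This choice places its threshold asymptotically $(4n)^{-1/4}$ below the spectral one. We have not determined the threshold for $K\le n$, or the effect of the iterative refinement stage of Gao and Zhao. It is also open whether echo subtraction succeeds for every fixed $\lambda>0$. Deciding this by our method would require Theorem 4 at precision $o(1/n)$.

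## A. Technical Proofs

### A.1. Preliminaries

The algorithm commutes with conjugation of $H^{(k)}$ by $\mathrm{diag}(z^k)$, so we take $z=(1,\dots,1)^\top$. Write $H_{ab}=e^{\iota\varphi_{ab}}$, and let $A$ be the adjacency matrix of the clean edges. All channels have the same law. A constant diagonal does not affect eigenvectors, so we set the diagonal to $r$ in every channel. Then
$$M:=H/\sqrt n=N+\lambda ee^*,$$
where $N$ is a centered Wigner matrix with zero diagonal and off-diagonal variance $(1-r^2)/n$.

In A.1–A.3 we let $\lambda\in[0,\Lambda]$ and $r\le\Lambda/\sqrt n$ vary separately, so the results also cover $N$ itself. Rescaling by $1+O(1/n)$ affects none of the estimates, so they cover minors of size $n-2$ as well.

We use two standard properties of $\prec$. It passes through expectations and conditional expectations of polynomially bounded variables. By a net argument, it also holds simultaneously over bounded parameters in which the quantity is polynomially Lipschitz.

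Let $(\lambda_l,u_l)$ and $(\omega_l,w_l)$ be the eigenpairs of $M$ and $N$, in decreasing order. Put $G(\zeta)=(\zeta-N)^{-1}$ and $m(\zeta)=\int(\zeta-x)^{-1}\varrho(dx)$, where $\varrho$ is the semicircle law. On bounded subsets of the closed upper half-plane, $m$ is $\frac12$-Hölder, $|m|\le1$, $m+1/m=\zeta$, and $m(2)=1$. For $\zeta=E+\iota\eta$ and $\kappa=\big||E|-2\big|$, the order of $|\mathrm{Im}\,m|$ is $\sqrt{\kappa+\eta}$ if $|E|\le2$, and $\eta/\sqrt{\kappa+\eta}$ otherwise.

The *isotropic local law* states that, for deterministic unit vectors $x,y$, bounded $\zeta$, and $\eta\ge n^{-1+\epsilon}$,
$$x^*Gy-m\,x^*y\prec\sqrt{\frac{|\mathrm{Im}\,m|}{n\eta}}+\frac1{n\eta}.\tag{2}$$
*Rigidity* states that $\omega_l$ is within $O_\prec(n^{-2/3}\min(l,n+1-l)^{-1/3})$ of the corresponding quantile of $\varrho$. For versions allowing a zero diagonal and arbitrary $\mathbb EN_{ab}^2$, see Benaych-Georges & Knowles (2016, Theorems 2.6 and 2.9) together with Bloemendal et al. (2014, Theorem 2.14).

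**Lemma 8.** *Put $t=\max(\lambda,1)$.*

*(a) We have $\lambda_1\ge2-O_\prec(n^{-2/3})$, $\lambda_2\le2+O_\prec(n^{-2/3})$, and $m(\lambda_1)=1/t+O_\prec(n^{-1/3})$. Also $n^{-1}\mathrm{tr}(\lambda_1+\iota n^{-2/3}-M)^{-1}=m(\lambda_1)+O_\prec(n^{-1/3})$.*

*(b) Every unit eigenvector $u$ of $M$ satisfies $\|u\|_\infty^2\prec1/n$ and $|e^*u|^2\prec q$.*

*(c) For all $0<\gamma\le n^{-2/3}$ and $L\le n$, the numbers $d_l=\max(\gamma,\lambda_1-\lambda_l)$ satisfy*
$$\sum_{l\le L}d_l^{-1}\prec\gamma^{-1}+n^{2/3}L^{1/3},\qquad\sum_ld_l^{-2}\prec\gamma^{-2}.$$

*(d) If $g>0$ and $Q=\sum_{l\ge2}u_lu_l^*/(\lambda_1-\lambda_l)$, then $e^*Qe_a\prec\sqrt{q/n}\,(n^{2/3}+1/g)$.*

*Proof.* Interlacing and rigidity give the first two claims of (a). They also give $\lambda_1-\lambda_l\gtrsim(l/n)^{2/3}$ for $l\ge n^\epsilon$, which implies (c). The trace estimate follows from (2), since a rank-one perturbation changes the trace of the resolvent by $O(1/\eta)$.

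For bounded real $x\ge x_0:=2+n^{-2/3+\epsilon}$ and $\zeta=x+\iota n^{-2/3}$, the spectral decomposition gives $|e^*(G(x)-G(\zeta))e|\le2|\mathrm{Im}\,e^*G(\zeta)e|$. Hence $e^*G(x)e=m(x)+O_\prec(n^{-1/3})$. If $\lambda_1\ge x_0$, then $\lambda\,e^*G(\lambda_1)e=1$ and $m(\lambda_1)\le1$. Otherwise $\lambda\,e^*G(x_0)e<1$, so both $t$ and $m(\lambda_1)$ are $1+O_\prec(n^{-1/3+\epsilon})$. This proves (a).

For (b), let $E$ be the eigenvalue of $u$. Choose $\eta$ so that $n\eta\nu=n^\epsilon$, where $\nu=|\mathrm{Im}\,m(E+\iota\eta)|$. Then $\nu\gtrsim n^{-1/2}$, and the error in (2) is $o(\nu)$. Therefore
$$|e^*Ge_a|+|e_a^*Ge|\lesssim\nu,\qquad|1-\lambda e^*Ge|\gtrsim\nu+(1-\lambda)_+.$$
The resolvent of $M$ is $\widehat G=G+\lambda Gee^*G/(1-\lambda e^*Ge)$. It follows that
$$|\mathrm{Im}\,\widehat G_{aa}|\lesssim\nu,\qquad|\mathrm{Im}\,e^*\widehat Ge|\lesssim\frac{\nu}{(\nu+(1-\lambda)_+)^2},\qquad|e^*\widehat Ge_a|\lesssim\frac\nu{\nu+(1-\lambda)_+}.\tag{3}$$
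The order of $\mathrm{Im}\,m$ and part (a) give
$$1/(n\nu^2)\lesssim n^{-1/3}+(|E|-2)_+^{1/2}\prec n^{-1/3}+t-1.$$
Now (b) follows from $|x^*u|^2\le\eta|\mathrm{Im}\,x^*\widehat Gx|$.

For (d), take $E=\lambda_1$. Then $\nu\lesssim\sqrt{\eta+(2-E)_+}$, so $\nu\prec n^{-1/3+\epsilon}$, and (3) gives $e^*\widehat Ge_a\prec n^{1/6+\epsilon}\sqrt q$. By (b),
$$e^*(Q-\widehat G)e_a\prec\sqrt{\frac qn}\left[\frac1\eta+\sum_{l\ge2}\frac{\eta}{(\lambda_1-\lambda_l)|\zeta-\lambda_l|}\right].$$
By (3), $\sum_l\eta/|\zeta-\lambda_l|^2\lesssim n\nu$. In particular, only $O(n^\epsilon)$ eigenvalues lie within $\eta$ of $\lambda_1$. The bracket is thus $O(n\nu+n^\epsilon/g)$. ∎

### A.2. Proof of Lemma 1

Given $A$, the corrupted phases are uniform on a torus. We integrate by parts on this torus, with derivatives $\partial_{ab}$, gradient $\nabla$ and Laplacian $\Delta$. With $h_{ab}=H_{ab}/\sqrt n$, we have $\partial_{ab}M=\iota(h_{ab}e_ae_b^*-h_{ba}e_be_a^*)$. For unit eigenvectors $x,y,x',y'$, summation over corrupted edges gives
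$$\begin{aligned}\sum_{ab}(x^*\partial_{ab}M\,y)\overline{(x'^*\partial_{ab}M\,y')}&=\sum_{a\ne b}(1-A_{ab})\left[\tfrac1n\bar x_ax'_ay_b\bar y'_b-h_{ab}^2\bar x_a\bar y'_ay_bx'_b\right]\\&=\tfrac1n(x^*x')(y'^*y)+O_\prec(n^{-3/2}).\end{aligned}\tag{4}$$
Here we used Lemma 8(b) and two standard facts: there are $O_\prec(n^{3/2})$ clean edges, and the centered Wigner matrix $((1-A_{ab})H_{ab}^2)_{a\ne b}$ has norm $O_\prec(\sqrt n)$.

The eigenvalues are Lipschitz, hence differentiable almost everywhere. Where $\lambda_1$ is differentiable, $u^*\partial_{ab}M\,u=\partial_{ab}\lambda_1$ for every unit leading eigenvector $u$. If also $g=0$, polarization gives $u_1^*\partial_{ab}M\,u_2=0$ for all corrupted edges, contrary to (4). Hence $\mathbb P(g=0)\le n^{-D}$ for every $D$ and large $n$.

Put
$$\psi(g)=\frac g{(g+1/n)^2},\qquad P=u_1u_1^*,\qquad J=\mathbb E\frac{\mathbf 1_{\{g>0\}}}{(g+1/n)^2}.$$
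On $\{g>0\}$ we have $\partial P=Q\,\partial M\,P+P\,\partial M\,Q$. So $\psi(g)P$, extended by zero, is Lipschitz with a polynomial constant. The same holds for the vector field $\psi(g)\nabla\lambda_1$, whose divergence has mean zero:
$$\mathbb E\,\mathbf 1_{\{g>0\}}\left[\psi'(g)\nabla g\cdot\nabla\lambda_1+\psi(g)\Delta\lambda_1\right]=0.\tag{5}$$

By (4), $\nabla g\cdot\nabla\lambda_1=1/n+O_\prec(n^{-3/2})$. Let $Z=(A-\mathbb EA)/\sqrt n$, so that $\Delta M=-M+\lambda ee^*+Z$. Second-order perturbation theory and (4) give
$$\Delta\lambda_1\ge-\lambda_1+u_1^*Zu_1+\frac{2-O_\prec(n^{-1/2})}n\sum_{l\ge2}\frac1{\lambda_1-\lambda_l}.$$
By Lemma 8(a), $|\lambda_1-2|\le g+O_\prec(n^{-2/3})$, and
$$\frac1n\sum_{l\ge3}\frac1{\lambda_1-\lambda_l}\ge\mathrm{Re}\,\frac1n\sum_{l\ge3}\frac1{\lambda_1+\iota n^{-2/3}-\lambda_l}\ge1-O_\prec(n^{-1/3}+\sqrt g).$$
Moreover, $|\psi'|\le\psi/g=(g+1/n)^{-2}$. The bracket in (5) is therefore at least
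$$\frac{1}{2n(g+1/n)^2}-O_\prec(n^{-1/3}+\sqrt g)\,\psi(g)+\psi(g)u_1^*Zu_1.\tag{6}$$

To treat the last term, we also average over $A$. For a Lipschitz function $f$ of the phases, comparing $\varphi_{ab}=0$ with a uniform $\varphi_{ab}$ gives
$$|\mathbb E(A_{ab}-r)f|\le2\pi r\,\mathbb E(1-A_{ab})|\partial_{ab}f|.$$
Take $f=\psi(g)P_{ba}$. By Lemma 8(b,c), the entries of $Q$ are $O_\prec(1+1/(ng))$, and $\partial_{ab}g\prec n^{-3/2}$. Thus $\partial_{ab}f\prec n^{-3/2}\psi(g)+n^{-5/2}(g+1/n)^{-2}$. Summing over $a,b$,
$$\mathbb E\,\psi(g)u_1^*Zu_1\prec n^{-1/2}J^{1/2}+n^{-3/2}J+n^{-1}.$$
Now (5), (6) and Jensen's inequality give
$$J/n\prec n^{-1/3}J^{1/2}+J^{1/4}+n^{-3/2}J+n^{-1}.$$
Hence $J\prec n^{4/3}$, and Markov's inequality proves the lemma. ∎

### A.3. Proof of Lemma 2

Put $p_l=|e^*w_l|^2$, so that $p_l\prec1/n$. We first show that
$$\mathbb E\,np_1\to1.\tag{7}$$
Bourgade & Yau (2017, Theorem 1.2) prove this limit for Hermitian matrices with independent centered entries satisfying the following conditions:

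- all variances are of order $1/n$, with row sums $1$;
- the entries multiplied by $\sqrt n$ have bounded moments;
- the real and imaginary parts of each off-diagonal entry have covariance matrix at least $(c/n)I$.

Up to scaling, this covers $N'=N+D$, where $D$ is diagonal with independent entries $\pm\sqrt{(1-r^2)/n}$. Let $(\omega',w')$ be the leading eigenpair of $N'$. We compare $w'$ with $w_1$.

Put $\gamma=n^{-0.7}$ and $\beta=(n\gamma)^{-1/2}$. By Lemma 1, $\omega_1-\omega_2\ge\gamma$ outside an event of polynomially small probability. That event contributes $o(1)$ to both expectations, since $np_1\prec1$ and $n|e^*w'|^2\prec1$ by (2). Define
$$T=\omega_1+\gamma-N,\qquad x=\sum_{l\ge2}\frac{w_lw_l^*e}{\omega_1-\omega_l}.$$
Lemma 8 gives $(T^{-1})_{aa}\prec1$ and $\|x\|\prec n^{-1/2}/\gamma$. A Rademacher sum of Hermitian matrices $X_a$ has norm $O_\prec(\|\sum X_a^2\|^{1/2})$ (Tropp, 2012, Theorem 4.1). This bound and its vector version give
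$$\|T^{-1/2}DT^{-1/2}\|\prec\beta,\qquad\|T^{-1/2}Dx\|\prec n^{-1/2}\|x\|.$$
The first bound yields $\omega'-\omega_1\prec\beta\gamma$ and $w'^*Tw'\le(1+O_\prec(\beta))\gamma$. Write $w'=cw_1+y$ with $y\perp w_1$. Since $w'^*Tw'\ge\gamma(1+\|y\|^2)$, we get $\|y\|^2\prec\beta$. The second bound then yields
$$e^*y=x^*(\omega_1-N)w'=x^*Dw'+(\omega_1-\omega')x^*w'\prec n^{-1/2}\beta.$$
Thus $n|e^*w'|^2=np_1+O_\prec(\beta)$, which proves (7).

The bound $\mu\prec q$ follows from Lemma 8(b), and the case $\lambda=0$ is (7). Let $0<\lambda\le1$, and work on the event $\omega_1-\omega_2\ge n^{-2/3-\epsilon}$, whose complement has probability $O_\prec(n^{-2\epsilon})$. For $x\in[\omega_1,\lambda_1]$, Lemma 8(c) and comparison with (2) at $x+\iota n^{-2/3}$ give
$$\Sigma_1=\sum_{l\ge2}\frac{p_l}{x-\omega_l}=1+O_\prec(n^{-1/3+\epsilon}),\qquad\Sigma_2=\sum_{l\ge2}\frac{p_l}{(x-\omega_l)^2}\prec n^{1/3+2\epsilon}.$$
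If $p_1>0$, then $u_1$ is proportional to $G(\lambda_1)e$, and $\lambda\,e^*G(\lambda_1)e=1$. Taking $x=\lambda_1$, we obtain
$$|e^*u_1|^2=\frac{p_1}{(1-\lambda\Sigma_1)^2+\lambda^2p_1\Sigma_2}.$$
With (7), this gives $q\prec\mu$. It also gives the asymptotic formula when $1-\lambda\ge n^{-0.3}$, on taking $\epsilon=0.01$. In that range the case $p_1=0$ contributes nothing, because $\lambda\Sigma_1<1$ at $x=\omega_1$ forces $u_1=w_1$.

Finally, $\lambda_1(N+\lambda ee^*)$ is convex in $\lambda$, with subgradient $|e^*u_1|^2$. For $\lambda>1$, comparison with $\lambda=1$ gives $n^{-1/3}\prec\mu$. If $\lambda-1\ge n^{-1/3+\epsilon}$, then Lemma 8(a) and $\zeta-2=(1-m)^2/m$ give
$$|e^*u_1|^2\ge\frac{\lambda_1(N+\lambda ee^*)-\lambda_1(N+ee^*)}{\lambda-1}\gtrsim\lambda-1.$$
Hence $q\prec\mu$ in all cases. ∎

### A.4. Proof of Lemma 3

Freeze all coordinates except $\varphi_a$, and write $f=K^{-1}\sum_kF_k(k\varphi_a)$. Let $\ell_k$ be the $L^2$ norm of $F_k'$ under the uniform law. Since $k\varphi$ has the law of $\varphi$, we have $\|\ell_k\|_{L^p}\le2L$. The oscillation of $f$ in $\varphi_a$ is at most $O_a=2\pi K^{-1}\sum_k\ell_k$.

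By Parseval and Cauchy–Schwarz, the variance of $\sum_kF_k(k\theta)$ for uniform $\theta$ is
$$\sum_{s\ne0}\Big|\sum_{kj=s}\widehat F_k(j)\Big|^2\le\frac{\pi^2}6\sum_{s\ne0}\sum_{kj=s}j^2|\widehat F_k(j)|^2=\frac{\pi^2}6\sum_k\ell_k^2.$$
So the variance of $f$ in $\varphi_a$ is at most $V_a=2K^{-2}\sum_k\ell_k^2+rO_a^2$.

Apply the martingale Rosenthal inequality (Burkholder, 1973) to the Doob martingale of $f$. With Jensen's inequality, it gives
$$\|f-\mathbb Ef\|_{L^p}\le C_p\Big(\sum_a\|V_a\|_{L^{p/2}}\Big)^{1/2}+C_p\Big(\sum_a\|O_a\|_{L^p}^p\Big)^{1/p}.$$
Since $\|V_a\|_{L^{p/2}}\lesssim L^2(1/K+r)$ and $\|O_a\|_{L^p}\lesssim L$, the lemma follows. ∎

We use the lemma with arbitrarily large $p$. If $d\le n^2$ and the derivatives are $O_\prec(L)$ and polynomially bounded, then
$$f-\mathbb Ef\prec L\left(1+\sqrt{d/K}+\sqrt{dr}\right).\tag{8}$$

### A.5. Proof of Theorem 4

Put
$$\alpha=\tfrac1{24},\quad\gamma=n^{-1+\alpha},\quad\gamma_1=n^{-2/3-\alpha},\quad\rho^2=q+n^{-1/2},\quad\mathrm{err}=n^{-\alpha}\rho^2+K^{-1/2}.$$
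By Lemma 2, it suffices to prove the expansion with error $O_\prec(\mathrm{err})$. Since $n^{-1/4}\le\rho=O(1)$, both $n^{-1/2-\alpha}$ and $n^{-1/2}\rho$ are $O(\mathrm{err})$. We usually suppress the channel index.

Let $\Omega$ be the event that at most $n^{-1/2-\alpha}K$ channels have $g<3\gamma$, and at most $n^{-\alpha}K$ have $g<2\gamma_1$. By Lemma 1 and Markov's inequality, $\mathbb P(\Omega^c)\prec n^{-1/24}$. We use $\Omega$ only to discard channels and never condition on it.

**Step 1: Averaging the overlaps.** Let $\chi$ be piecewise linear, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The function $X=|e^*u_1|^2\chi(g/\gamma_1)$ is Lipschitz. The formula for $\partial P$ and Lemma 8(b,d) give $\partial_{ab}X\prec qn^{-3/2}/\gamma_1$.

By (8), with $d\le n^2$ and $K\ge\sqrt n$, the average of $X_ke^{-\iota k\phi}$ deviates from its mean by $O_\prec(qn^{-1/12+\alpha})=O_\prec(qn^{-\alpha})$. Also $\mathbb EX=\mu+O_\prec(qn^{-2\alpha})$ by Lemma 1. Hence, on $\Omega$,
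$$\frac1K\sum_k|e^*u^{(k)}|^2e^{-\iota k\phi}=\mu D_K(-\phi)+O_\prec(\mathrm{err}).\tag{9}$$

**Step 2: Removing two vertices.** By symmetry, take $(i,j)=(1,2)$. In channel $k$, write
$$M=\begin{pmatrix}C+\frac\lambda nI&Y\\Y^*&B\end{pmatrix},\qquad C=\begin{pmatrix}0&h\\\bar h&0\end{pmatrix},\qquad h=\frac{e^{\iota k\varphi_{12}}}{\sqrt n}.$$
Let $(\beta_l,v_l)$ be the eigenpairs of $B$, with $v=v_1$ and $d_l=\max(\gamma,\beta_1-\beta_l)$. We also write $e$ for its restriction to the last $n-2$ coordinates. We have
$$\sum_l\frac{|e^*v_l|}{d_l}\prec\rho n^{1-\alpha}+n^{1/2+2\alpha}\lesssim\rho n^{1-\alpha}.\tag{10}$$
For $l\le n^{1-3\alpha}$ this uses Lemma 8(b,c). For larger $l$ it uses $d_l\gtrsim n^{-2\alpha}$ and Cauchy–Schwarz.

Split row $i$ of $Y$ as $Y_i=s_i+y_i$, its clean and corrupted parts. The vector $s_i$ is the same in all channels. For $w$ independent of row $i$, and $w'$ determined by $A$ and $B$, Bernstein's inequality gives
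$$(\sqrt n\,s_i-\lambda e^*)w\prec n^{-1/4}\|w\|+\|w\|_\infty,\qquad y_iw'\prec n^{-1/2}\|w'\|.\tag{11}$$
In particular, $s_iv_l\prec\rho n^{-1/2}$ and $Y_iv_l\prec n^{-1/2}$.

Write $u_1=(u',u'')$ with $u'\in\mathbb C^2$, so that $\|u'\|^2\prec1/n$. The eigenvector equation gives $u''^*Bu''=\lambda_1+O_\prec(1/n)$. With interlacing, $0\le\lambda_1-\beta_1\prec1/n$ and $\beta_2\le\lambda_2$.

Call a channel *regular* if $\beta_1-\beta_2\ge2\gamma$. This property depends only on $B$. With overwhelming probability, every channel with $g\ge3\gamma$ is regular, and its circle $\Gamma=\{x:|x-\beta_1|=\gamma\}$ encloses $\lambda_1$ and no other eigenvalue of $M$.

In a regular channel, $v_l^*u''=v_l^*Y^*u'/(\lambda_1-\beta_l)\prec1/(nd_l)$ for $l\ge2$. By Lemma 8(c) and (10), for a suitable phase of $v$,
$$\|u_1-(0,v)\|\prec n^{-\alpha},\qquad|e^*u_1|^2-|e^*v|^2\prec n^{-\alpha}\rho^2.\tag{12}$$

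**Step 3: Resolvent bounds.** Fix a regular channel and $x\in\Gamma$, and put $R=(x-B)^{-1}$. Since $|x-\beta_l|\ge d_l/2$, Lemma 8 and (10) give
$$\begin{gathered}\|R\|_F\prec n^{1-\alpha},\qquad\|Re_a\|\prec n^{1/2-\alpha},\qquad R_{ab}\prec1,\qquad\|s_iR\|\prec\rho n^{1/2-\alpha},\\ \|Re\|\prec\rho n^{1-\alpha},\qquad e^*Re_a\prec\rho n^{1/2-\alpha},\qquad e^*Re\prec\rho^2n^{1-\alpha}.\end{gathered}$$
The same bounds hold for $R^*$. Apply (11) successively with $w=Re_a$, $Re$ and $Rs_2^*$, and with $w'=Re_a$ and $Rs_j^*$. For $i,j\in\{1,2\}$ this gives
$$\begin{gathered}s_iRe_a\prec\rho n^{-\alpha},\qquad s_iRe\prec\rho^2n^{1/2-\alpha},\qquad s_1Rs_2^*\prec\rho^2n^{-\alpha},\\ y_iRe_a\prec n^{-\alpha},\qquad y_iRs_j^*\prec\rho n^{-\alpha},\end{gathered}\tag{13}$$
and likewise for $R^*$.

By Lemma 8(a), $x=t+1/t+O_\prec(n^{-1/3})$. Comparing $R$ with the resolvent at $\beta_1+\iota n^{-2/3}$, Lemma 8(a,c) gives $n^{-1}\mathrm{tr}R=1/t+O_\prec(n^{-\alpha})$. Concentration of linear and quadratic forms in independent bounded variables gives
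$$Y_iRY_j^*-\frac{\delta_{ij}}n\mathrm{tr}R\prec\frac{\|R\|_F+\|Re\|+|e^*Re|}n\prec n^{-\alpha}.$$
Consequently,
$$\mathcal E:=t^{-1}\left[YRY^*+(t+\lambda/n-x)I\right]\prec n^{-\alpha}.$$
By (13), the derivative of $\mathcal E$ in any phase of $Y$ is $O_\prec(n^{-1/2-\alpha})$.

**Step 4: Expanding one channel.** By the Schur complement formula, the upper left block of $(x-M)^{-1}$ is $t^{-1}(I-\mathcal E-C/t)^{-1}$. Its Neumann series gives
$$(I-\mathcal E-C/t)^{-1}=I+\frac Ct+\mathcal E+\frac{C\mathcal E+\mathcal EC}t+\sum_{p=2}^{24}\mathcal E^p+O_\prec(n^{-1/2-2\alpha}).$$
Put $\xi_i=\sqrt n\,Y_iv$. The residue of $n\mathcal E$ at $\beta_1$ is $\xi\xi^*/t$, and $\Gamma$ has length $2\pi n^{-1+\alpha}$. Integrating over $\Gamma$, we find that in channels with $g\ge3\gamma$,
$$W_{12}^{(k)}=t^{-2}\xi_1\bar\xi_2+t^{-3}h\left(|\xi_1|^2+|\xi_2|^2\right)+T+O_\prec(n^{-1/2-\alpha}),\tag{14}$$
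where
$$T=\frac nt\sum_{p=2}^{24}\oint_\Gamma(\mathcal E^p)_{12}\frac{dx}{2\pi\iota}.$$

Write $\langle f\rangle=K^{-1}\sum_{k\text{ regular}}f_ke^{-\iota k\phi}$. The three explicit terms of (14) are $O_\prec(1)$ in every regular channel, and $W_{12}^{(k)}\prec1$ in every channel. On $\Omega$, therefore, $S_{12}(\phi)$ equals the sum of their three averages up to $O_\prec(\mathrm{err})$.

**Step 5: Averaging the expansion.** Let $\mathbb E'$ denote expectation over the corrupted phases of $Y$, given $A$ and all other phases. Under $\mathbb E'$, the bound (8) applies with $r=0$ and $d\le2n$.

*The remainder.* The derivatives of $T$ are $O_\prec(n^{-1/2-\alpha})$, so $\langle T\rangle-\mathbb E'\langle T\rangle\prec\mathrm{err}$.

To bound the mean, let $T(\sigma)$ be obtained by replacing $s_i$ with $\sigma_is_i$, where $\sigma\in\{\pm1\}^2$. The polynomial $T$ is odd in each row of $Y$, and $y_i$ has the same conditional law as $-y_i$. Hence $\mathbb E'T(\sigma)=\sigma_1\sigma_2\mathbb E'T$. So $\mathbb E'T$ is the expectation of the coefficient of $\sigma_1\sigma_2$ in $T(\sigma)$. By (13),
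$$\mathcal E(\sigma)=\mathcal E_0+\sigma_1\mathcal E_1+\sigma_2\mathcal E_2+\sigma_1\sigma_2\mathcal E_3,$$
with $\mathcal E_0\prec n^{-\alpha}$, $\mathcal E_1,\mathcal E_2\prec\rho n^{-\alpha}$ and $\mathcal E_3\prec\rho^2n^{-\alpha}$. Every product contributing to that coefficient has at least two factors, and contains either $\mathcal E_3$ or both $\mathcal E_1$ and $\mathcal E_2$. Thus $\mathbb E'T\prec n^\alpha\rho^2n^{-2\alpha}$, and $\langle T\rangle\prec\mathrm{err}$.

*The echo.* We have
$$\mathbb E'|\xi_i|^2=n|s_iv|^2+\sum_a(1-A_{ia})|v(a)|^2=1+O_\prec(\rho^2).$$
The derivatives of $h|\xi_i|^2$ are $O_\prec(1/n)$. By (8), on $\Omega$,
$$\left\langle h(|\xi_1|^2+|\xi_2|^2)\right\rangle=\frac2{\sqrt n}D_K(\varphi_{12}-\phi)+O_\prec(\mathrm{err}).$$

*The signal.* Expand $\xi_1\bar\xi_2=n(s_1+y_1)vv^*(s_2+y_2)^*$. The two mixed terms are centered under $\mathbb E'$ and have derivatives $O_\prec(\rho n^{-1/2})$. By (8), their averages are $O_\prec(\mathrm{err})$.

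Given row 2 as well, $\langle n\,y_1vv^*y_2^*\rangle$ is a sum, over corrupted edges $1a$, of independent centered variables $F_a(\varphi_{1a})$, where
$$F_a(\theta)=\left\langle e^{\iota k\theta}\,v(a)\sqrt n\,\overline{y_2v}\right\rangle.$$
By Parseval, their total variance is $O_\prec(1/K)$. By (8), applied in row 2 with $L=1/n$, we have $\sup_\theta|F_a(\theta)|\prec n^{-1}+(nK)^{-1/2}$. Bernstein's inequality bounds the sum by $O_\prec(\mathrm{err})$.

The last term is $n\,s_1\Pi s_2^*$, where $\Pi=\langle vv^*\rangle$. Let $V$ be the matrix whose columns are the vectors $K^{-1/2}v^{(k)}$ of the regular channels. For any $w$,
$$\|\Pi w\|\le\|V\|\max_k|v^{(k)*}w|,\qquad\|\Pi w\|_\infty\prec n^{-1/2}\max_k|v^{(k)*}w|,$$
and likewise for $\Pi^*$. The maximum is $O_\prec(\rho)$ for $w=\sqrt n\,s_2^*$ and for $w=e$. Applying (11) in row 1 and then in row 2 gives
$$n\,s_1\Pi s_2^*=\lambda^2\langle|e^*v|^2\rangle+O_\prec\left(n^{-1/4}\rho\|V\|+n^{-1/2}\rho\right).$$

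**Step 6: Conclusion.** Combine Step 5 with (9) and (12). The two kernels appear with coefficients $\lambda^2t^{-2}\mu$ and $2t^{-3}n^{-1/2}$. We may replace these by $\mu$ and $2n^{-1/2}$, since $(1-\lambda^2t^{-2})q\le2n^{-2/3}$ and $1-t^{-3}\le3q$. Thus, on $\Omega$ and for every pair,
$$S_{ij}(\phi)=\mu D_K(-\phi)+\frac2{\sqrt n}D_K(\varphi_{ij}-\phi)+O_\prec\left(\mathrm{err}+n^{-1/4}\rho\|V\|\right),\tag{15}$$
where $V$ depends on the pair. Since $\|V\|\le1$, this proves the theorem when $\rho\ge n^{-1/4+\alpha}$.

Otherwise, (15) gives $S_{ij}(0)\prec n^{-1/4}$ for $i\ne j$, while $S_{ii}(0)\prec1$. Let $U$ have columns $K^{-1/2}u^{(k)}$. Then $UU^*=S(0)/n$, so $\|U\|^2\le\|S(0)\|_F/n\prec n^{-1/4}$. By (12),
$$\|V\|\le\|U\|+O_\prec(n^{-\alpha})\prec n^{-\alpha}.$$
Substituting this into (15) completes the proof. ∎

### A.6. Proof of Theorem 5

**The taller peak is selected.** Let $b_1\ge b_2$ be the numbers $\mu$ and $2/\sqrt n$ in decreasing order, and let $x_1,x_2$ be the centers of their kernels. By Lemma 2, $b_1=\mu$ in case (a) and $b_1=2/\sqrt n$ in case (b). In both cases $b_2\le(1-c)b_1$ for some $c=c(\epsilon)>0$, and the error in Theorem 4 is $o(b_1)$.

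Recall that $|D_K(x)|\le\min(1,\pi/(K|x|))$ for $|x|\le\pi$. Put $L=7/c$, and let $|\phi-x_1|\ge2L/K$.

- If $|x_1-x_2|\ge L/K$, then $\mathrm{Re}\,S_{ij}(x_1)\ge(1-\pi/L-o(1))b_1$, while $|S_{ij}(\phi)|\le(1-c+\pi/L+o(1))b_1$.
- If $|x_1-x_2|<L/K$, then $\mathrm{Re}\,S_{ij}(x_1)\ge(c-o(1))b_1$, while $|S_{ij}(\phi)|\le(2\pi/L+o(1))b_1$.

In neither case is $\phi$ a maximizer. This proves both claims about $\hat\theta_{ij}$.

**The output in case (a).** Every entry of $\widehat H$ is $1+O(1/K)$, so its leading eigenvalue is $n(1+O(1/K))$. Scale $\hat u$ to norm $\sqrt n$. The eigenvector equation shows that all entries of $\hat u$ are within $O(1/K)$ of one number. The normalization forces this number to have modulus $1+O(1/K)$. This proves (a).

**The output in case (b).** Give $\widehat H$ the same diagonal as $H$, and let $\|\hat u\|=1$. With probability tending to one, $\|\widehat H/\sqrt n-M\|=O(n^{-1/2-\epsilon})$. By Lemma 8(a), the vector $f=(2-M)\hat u$ then satisfies $\|f\|\le n^{-1/2}$. We show that this makes the entries of $\sqrt n\,\hat u$ asymptotically Gaussian, so that rounding creates no correlation.

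Fix a set $\mathcal I$ of $d=\lfloor\sqrt n\rfloor$ vertices. Write $M_0,Y,B$ for the blocks of $M$ on $\mathcal I\times\mathcal I$, $\mathcal I\times\mathcal I^c$ and $\mathcal I^c\times\mathcal I^c$. Split $\hat u=(u',u'')$ and $f=(f',f'')$ accordingly. After scaling by $\sqrt{n/(n-d)}$, the matrix $B$ satisfies Lemma 8 with $q=O(n^{-1/2})$.

Let $V$ now contain the top $L=\lfloor n^{2/5}\rfloor$ eigenvectors of $B$, and put $Q=\sum_{l>L}v_lv_l^*/(2-\beta_l)$. By interlacing and rigidity,
$$Q\succeq0,\qquad\|Q\|=O(n^{2/5}),\qquad\|Q\|_F^2=O(Ln^{4/5}),\qquad n^{-1}\mathrm{tr}\,Q\to1.$$

For a matrix $X$ independent of $Y$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) and a net on the unit sphere of $\mathbb C^d$ show that, with probability tending to one,
$$\|y^*YX\|=\sqrt{\frac{1-r^2}n}\,\|X\|_F+O\left(\sqrt{d/n}\,\|X\|\right)\quad\text{for all unit }y.$$
The error term absorbs $\mathbb EY$, whose norm is at most $\sqrt{d/n}$. Taking $X=Q^{1/2}$, $Q$ and $V$ gives
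$$\|YQY^*-I\|=o(1),\qquad\|YQ\|=O(n^{2/5}\sqrt{d/n}),\qquad\|YV\|=O(\sqrt{d/n}).$$
Also $\|M_0\|=o(1)$.

With $c=V^*u''$, the equation $(2-M)\hat u=f$ gives
$$u''=Vc+Q(Y^*u'+f''),\qquad(2-M_0-YQY^*)u'=YVc+YQf''+f'.$$
The preceding bounds now yield
$$\|u'-YVc\|=o(\sqrt{d/n}),\qquad\|c\|=1-o(1).\tag{16}$$

Given $B$, the rows $Y_i$ are independent and identically distributed. For a fixed $c$ in the unit ball, $\sqrt n\,Y_iVc$ has mean $O_\prec(\sqrt{Lq})=o(1)$, variance $(1-r^2)\|c\|^2$, and pseudo-variance $O(r)$. Its coefficients satisfy $\|Vc\|_\infty\prec\sqrt{L/n}$. By Lindeberg's theorem, its law approaches the circular complex Gaussian of variance $\|c\|^2$, uniformly in $c$.

For each fixed $\omega\in\mathbb C$, symmetrization and contraction give
$$\mathbb E\sup_{\|c\|\le1}\left|\frac1d\sum_{i\in\mathcal I}e^{\iota\,\mathrm{Re}(\bar\omega\sqrt n\,Y_iVc)}-\mathbb E\,e^{\iota\,\mathrm{Re}(\bar\omega\sqrt n\,Y_iVc)}\right|=O\left(\sqrt{L/d}\right)=o(1),$$
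with both expectations conditional on $B$. The supremum allows us to use the random $c$ of (16). Hence the empirical distribution of $(\sqrt n\,\hat u_i)_{i\in\mathcal I}$ converges weakly, in probability, to the standard circular Gaussian.

The function $w\mapsto w/|w|$ is bounded, is continuous away from $0$, and has mean zero under this law. Therefore $\mathbb E|d^{-1}\sum_{i\in\mathcal I}\hat x_i|\to0$, uniformly in $\mathcal I$. Averaging over all sets $\mathcal I$ of size $d$ gives $\mathbb E\,\mathrm{Corr}(\hat x,z)\to0$. ∎

## References

Benaych-Georges, F. and Knowles, A. Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055, 2016.

Benigni, L. and Lopatto, P. Optimal delocalization for generalized Wigner matrices. *Adv. Math.*, 2022.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T., and Yin, J. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.*, 2014.

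Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. On the principal components of sample covariance matrices. *Probab. Theory Related Fields*, 2016.

Bordenave, C., Lugosi, G., and Zhivotovskiy, N. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields*, 2020.

Bourgade, P. and Yau, H.-T. The eigenvector moment flow and local quantum unique ergodicity. *Comm. Math. Phys.*, 2017.

Burkholder, D. L. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.

Chen, S. and Kunisky, D. Universal entrywise eigenvector fluctuations in delocalized spiked matrix models and asymptotics of rounded spectral algorithms. arXiv:2512.11785, 2025 (revised 2026).

Erdős, L., Schlein, B., and Yau, H.-T. Wegner estimate and level repulsion for Wigner random matrices. *Int. Math. Res. Not.*, 2010.

Gao, T. and Zhao, Z. Multi-frequency phase synchronization. *ICML*, 2019. arXiv:1901.08235.

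Kac, M. On the distribution of values of sums of the type $\sum f(2^kt)$. *Ann. of Math.*, 1946.

Kireeva, A., Bandeira, A. S., and Kunisky, D. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424, 2024.

Knowles, A. and Yin, J. The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.*, 2013.

Lerman, G. and Shi, Y. Robust group synchronization via cycle-edge message passing. *Found. Comput. Math.*, 2022.

Li, Z. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522, 2026.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. Message-passing algorithms for synchronization problems over compact groups. *Comm. Pure Appl. Math.*, 2018.

Romanov, E. and Gavish, M. The noise-sensitivity phase transition in spectral group synchronization over compact groups. *Appl. Comput. Harmon. Anal.*, 2020.

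Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

Singer, A. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
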